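# On the Knee of Zipf's Law: Two Power Laws from Copying with Short Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In large corpora, the log-log plot of word frequency against rank is concave: a head of slope about $-1$ bends, at a knee, into a tail whose slope is often near $-2$. Models of this shape usually receive the two regimes as part of their definition. We prove that both regimes, and the bend between them, arise in Simon's copying process when its memory is short.

Each of $n$ tokens is a new word with probability $\mu$, and otherwise repeats the token that lies a random fraction, of mean about $\epsilon$, back in the text. We assume that $\epsilon\to0$, that $\limsup\mu/\epsilon<1$, that $\mu\epsilon n\to\infty$, and that the rescaled look-back has a density dominated by a decaying exponential. Whatever that density is, with high probability the frequencies at all ranks $1\ll r\ll\mu n$ follow an explicit curve up to a factor $1\pm o(1)$. The curve is strictly concave on a log-log plot. Its head exponent is $1-\mu/\epsilon+o(1)$, its tail exponent is exactly $2$, and its knee is at a rank of order $\mu\epsilon n$.

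## 1 INTRODUCTION

Zipf's law [27] describes the few thousand most common words of a language. Beyond them, frequencies fall faster [13, 16]. Chierichetti, Kumar, and Pang [7] found this concavity across centuries, topics, and 21 languages. They also showed that the bend matters: two straight lines can miss the frequency at the knee by a factor of more than two.

Their model draws a *founding text* from one power law, and then samples the words of that text according to a second. It fits the data closely, but the two power laws and the position of the knee are inputs. This leaves open why a language should have two power laws at all, what determines their exponents, and why they should join in a concave curve.

In this work we answer these questions for a process that treats all words alike. As in Simon's model [24], a token either is a new word, with probability $\mu$, or repeats an earlier token. The difference is that the repeated token is recent: the typical look-back is a small fraction $\epsilon$ of the text written so far. This is what happens if speakers remember a fixed span of time while the volume of text grows at a slow, steady rate.

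The reason for the two regimes is simple. A token is copied about $1+\epsilon-\mu$ times on average, so the process is automatically close to critical. A word with far fewer than $\epsilon^{-2}$ tokens does not feel the small excess. Its count is the size of a critical branching process, which gives the exponent $2$. A word that gets past this size is carried by the growth of the text, which gives an exponent of about $1-\mu/\epsilon$.

Our main result, Theorem 5.8, determines the whole curve. Suppose that $\epsilon\to0$, $\limsup\mu/\epsilon<1$, and $K=\mu\epsilon n\to\infty$, and that the look-back density is dominated by a decaying exponential. Then with high probability the $r$th most frequent word occurs

$$(1\pm o(1))\,\epsilon^{-2}\,G_\gamma(r/K)$$

times, simultaneously for all $1\ll r\ll\mu n$. Here $\gamma=1-\mu/\epsilon+o(1)$, and the explicit function $G_\gamma$ depends on $\gamma$ alone. We prove that its log-log slope decreases strictly from $-\gamma$ to $-2$. Thus the head exponent fixes the shape of the bend. The knee also has a meaning: $K$ is about the number of words coined during the most recent memory span.

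We then consider a corpus of $m$ tokens sampled at random from the text. For $\epsilon^2n\ll m\ll n$, its vocabulary grows like $\sqrt m$, and asymptotically half of its words occur exactly once.

## 2 RELATED WORK

The two regimes were documented by Ferrer i Cancho and Solé [13] and by Montemurro [16]. Besides [7], several models reproduce them. Gerlach and Altmann [14] divide words into core and noncore classes, with an innovation rate whose decay sets the tail exponent. Ayed, Lee, and Caron [2] construct random measures that have both exponents as parameters. Bellina and Servedio [4] argue that the tail exponent cannot exceed $2$, and attain it in an urn whose innovation is damped beyond a prescribed vocabulary size. Williams et al. [26] give empirical evidence that mixing texts produces a knee. Dorogovtsev and Mendes [10] derive two regimes in a continuum approximation, for degrees in a word network rather than for frequencies.

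Simon's model with memory has been studied in [6, 17, 22]. The closest rigorous work is by Bertoin [5] and by Baur and Bertoin [3]. Up to rounding, the process in [5] is ours with an exponential look-back. For fixed parameters, those papers show that the limiting law of a word's count has a power-law tail if $\mu<\epsilon$ and a lighter tail otherwise. This gives our head exponent for that one kernel. The second power law and the knee emerge as $\epsilon\to0$, and our theorem describes them for general kernels, uniformly over ranks. Without innovation, the genealogy of our process is a version of the scaled attachment tree of Devroye, Fawzi, and Fraiman [9].

Each of the two mechanisms is known separately. Exponential growth observed at an exponential age gives a power law [20]. Neutral copying in a population of constant size gives the critical branching law, followed by an exponential cutoff [18, 23]. Simkin and Roychowdhury [23] also note that growth of the literature can make citation counts supercritical. To our knowledge, the curve joining the two laws, its concavity, and its universality are new.

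Our proofs borrow two classical ideas. One is the diffusion approximation of nearly critical branching [11], with its Riccati equation [8]. The other is the tree-graph bound for moments of cluster sizes [1].

## 3 EMPIRICAL BACKGROUND

We report no new experiments, and only recall the published values.

The four fits in [7] have head exponents between $0.90$ and $1.03$. Tail exponents vary more. Values near $2$ are reported in [13] for English and in [4] for most of five languages, with about $1.5$ for German. The English estimate in [14] is $1.77$. The curves fitted in [7] have asymptotic tail exponents between $2.1$ and $3.2$. Our model yields the central value $2$ and does not account for the spread around it.

## 4 MODEL

We keep the two stages of [7], a founding text followed by a sample, but neither stage uses a power law.

Fix constants $B\ge1$ and $\gamma_0\in(0,1/2)$. The *look-back* $\xi$ is a positive random variable with mean $1$ whose density at $x$ is at most $Be^{-x/B}$.

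(i) The founding text has tokens $0,1,\dots,n$. Token $0$ is a new word. Independently for each $t\ge1$, token $t$ is a new word with probability $\mu$. Otherwise it copies the word of token
$$\lfloor U_t\,e^{-\epsilon\xi_t}\rfloor ,$$
where $\xi_t$ is distributed as $\xi$, and $U_t$ is independent and uniform on $[t-1,t)$.

(ii) To form a corpus of size about $m$, each token of the founding text is included an independent Poisson number of times, with mean $m/n$.

If the volume of text at calendar time $\theta$ is $e^{\epsilon\theta}$, then rule (i) looks back by a time $\xi_t$. The variable $U_t$ only randomizes the rounding. Taking $\xi$ uniform on $[0,2]$ gives a sliding window, and taking it exponential gives a constant rate of forgetting. Up to rounding, Simon's model is the exponential case with $\epsilon=1$.

The parameters $\mu,\epsilon$ and the law of $\xi$ may depend on $n$. **Throughout the paper we assume that, as $n\to\infty$,**

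$$\epsilon\to0,\qquad \mu\le(1-2\gamma_0)\epsilon,\qquad K:=\mu\epsilon n\to\infty. \tag{1}$$

No further relation between these rates is needed.

Define $\gamma$ by
$$(1-\mu)\,E\big[e^{(1-\gamma)\epsilon\xi}\big]=1 .$$
Since $\ln E[e^{a\xi}]=a+O(a^2)$ for small $a$, we have $\gamma=1-\mu/\epsilon+O(\mu)$. In particular, $\gamma_0\le\gamma<1$ for large $n$.

## 5 THEORETICAL ANALYSIS

We first describe the limiting curve, and then show that the founding text follows it. The proofs for this section are in the Appendix. Implicit constants, and constants denoted by $c$, may depend on $B$ and $\gamma_0$.

### 5.1 Preliminaries

For $0<\gamma\le1$ and $z>0$, let

$$T(z)=\int_0^\infty\frac{dv}{z+\gamma v+v^2/2},\qquad
\sigma(z)=\begin{cases}e^{-T(z)},&2z\le\gamma^2,\\[4pt]
\dfrac{e^{-T(z)}}{1-e^{-2\pi/\sqrt{2z-\gamma^2}}},&2z>\gamma^2.\end{cases}$$

Define
$$F(x)=F_\gamma(x)=2\int_0^\infty e^{-xz}\,\sigma(z)\,\frac{dz}{z},\qquad x>0,$$
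and let $G=G_\gamma$ be the inverse function of $F$. Our first lemma says that $G$ has the shape observed in [7].

**Lemma 5.1.** *The function $F$ is a decreasing bijection of $(0,\infty)$, jointly continuous in $(\gamma,x)$. The function $t\mapsto\ln G(e^t)$ is strictly concave, and its slope decreases from $-\gamma$ to $-2$. Moreover, $F(x)\le\sqrt{2/(\pi x)}$, and uniformly for $\gamma\in[\gamma_0,1]$,*
$$F(x)\sim\sqrt{\frac2{\pi x}}\quad(x\to0),\qquad F(x)\sim\frac{2\,\Gamma(1/\gamma)}{(2\gamma^2x)^{1/\gamma}}\quad(x\to\infty).$$

Equivalently, $G(y)\sim2/(\pi y^2)$ as $y\to\infty$, and $G(y)\sim A_\gamma y^{-\gamma}$ as $y\to0$, where
$$A_\gamma=\frac{(2\Gamma(1/\gamma))^\gamma}{2\gamma^2}.$$

The link between $F$ and the process is a Riccati equation. For $\lambda>0$, let $u$ solve
$$u'=\lambda+\gamma u-u^2/2,\qquad u(0)=0. \tag{2}$$
With $\kappa=\sqrt{\gamma^2+2\lambda}$, the solution is
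$$u(\tau)=\frac{2\lambda\,(1-e^{-\kappa\tau})}{\kappa-\gamma+(\kappa+\gamma)e^{-\kappa\tau}}, \tag{3}$$
which increases from $0$ to $\kappa+\gamma$. Put $\Psi(\lambda)=\int_0^\infty e^{-\tau}u(\tau)\,d\tau$.

**Lemma 5.2.** *For every $\lambda>0$,*
$$\Psi(\lambda)=2\int_0^\infty\frac{\lambda\,\sigma(z)}{z(z+\lambda)}\,dz=\lambda\int_0^\infty e^{-\lambda x}F(x)\,dx .$$

We will use two standard tools repeatedly.

**(R)** *Reimer's inequality* [21]. In a finite product probability space, the probability that events $E_1,\dots,E_k$ all hold, and are certified by pairwise disjoint sets of coordinates, is at most $\prod_i\Pr[E_i]$. We use one coordinate per token.

**(L)** *Continuity of Laplace transforms.* Let $\Lambda_n\ge0$ be non-increasing on $(0,\infty)$, and let $\Lambda\ge0$ be continuous. If $\int_0^\infty e^{-\ell y}\Lambda_n(y)\,dy\to\int_0^\infty e^{-\ell y}\Lambda(y)\,dy<\infty$ for every $\ell>0$, then $\Lambda_n\to\Lambda$ pointwise. Indeed, the integrals over bounded intervals converge [12, XIII.1], and monotonicity gives the rest.

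### 5.2 Word frequency distribution

Write $t\to s$ if token $t$ copies token $s$. Let
$$q(t,s)=\Pr[t\to s],\qquad Qf(s)=\sum_{s<t\le n}q(t,s)f(t).$$
Call $t$ a *descendant* of $s$ if a chain of copies, possibly empty, leads from $t$ to $s$, and let $g(t,s)$ be the probability of this event. Let $W_s$ be the number of descendants of $s$. It depends only on the choices of later tokens. If $s$ is a new word, then $W_s$ is the count of that word.

The *age* of a token $s\ge1$ is $\tau_s=\ln(n/s)$. Let $\tilde\xi$ have the law of $\xi$ reweighted by $(1-\mu)e^{(1-\gamma)\epsilon\xi}$. Its mean is $1+O(\epsilon)$, and for large $n$ its density is at most $Be^{-x/(2B)}$. In terms of ages, $Q$ is close to the operator
$$\mathcal Av(\tau)=E\big[e^{\gamma\epsilon\tilde\xi}\,v(\tau-\epsilon\tilde\xi)\big].$$

**Lemma 5.3.** *(i) If $v:\mathbb R\to[0,\infty)$ is non-decreasing and $s\ge1$, then $\sum_{s<t\le n} q(t,s)v(\tau_t)\le\mathcal Av(\tau_s)$. If $v$ also vanishes on $(-\infty,0)$, then the sum is at least $\mathcal Av(\tau_s-2/s)$.*

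*(ii) If $s\ge1/\epsilon$, the expected number of tokens $t\ge s$ that copy a token before $s$ is $O(\epsilon s)$.*

*(iii) If $t>s\ge1/\epsilon$, then $g(t,s)=O(1/(\epsilon s))$.*

To study $W_s$, mark each token independently with probability $p$. Let
$$\psi_s=1-E\big[(1-p)^{W_s}\big]$$
be the probability that $s$ has a marked descendant. Tokens compete for their copies, so the descendants of $s$ do not form a branching process. The next lemma shows that the branching recursion still holds, with a small error.

**Lemma 5.4.** *If $s\ge1/\epsilon$ and $a=Q\psi(s)$, then for a constant $C$,*
$$p+(1-p)\Big(a-\frac{a^2}2\Big)\ \le\ \psi_s\ \le\ p+a-\frac{a^2}2+\frac{a^3}6+\frac{Ca}{\epsilon s}.$$

We next compare this recursion with (2). The words of the head have unbounded age, so the comparison must not lose accuracy as the age grows.

**Lemma 5.5.** *Let $p=\lambda\epsilon^2\to0$ and $\rho=1+\sqrt\lambda$. Let $s_*\le n$ be an integer such that*
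$$M:=\epsilon^2\rho\,s_*\to\infty\qquad\text{and}\qquad\lambda(n/s_*)^\gamma\ge1 .$$

*(i) For every fixed $\delta\in(0,1)$ there is a constant $L$ such that, for large $n$ and all $s_*\le s\le n$,*
$$(1-\delta)\,\epsilon\,u(\tau_s)\le\psi_s\le(1+\delta)\,\epsilon\,u(\tau_s+L\epsilon).$$

*(ii) The expected number of words that are coined before $s_*$ and have a marked token is $O(M\rho)$.*

A moment bound shows that young words rarely reach the head.

**Lemma 5.6.** *For each fixed integer $k\ge1$ and all $1\le s\le n$, we have $E[W_s^k]=O_k\big(\epsilon^{1-2k}(n/s)^{k\gamma}\big)$.*

Let $N(x)$ be the number of words that occur more than $x$ times in the founding text. The previous lemmas determine its mean in the head, at the knee, and in the tail.

**Lemma 5.7.** *Let $x\to\infty$, put $X=\epsilon^2x$, and suppose that $KF(X)\to\infty$.*

*(i) $E[N(x)]\sim KF(X)$.*

*(ii) If $X$ is bounded, then for each fixed $j\ge1$,*
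$$\int_0^\infty y^{j-1}e^{-y}E[N(xy)]\,dy\sim K\int_0^\infty y^{j-1}e^{-y}F(Xy)\,dy .$$

Different words occupy disjoint sets of tokens, so (R) makes $N(x)$ concentrated. This leads to our main result.

**Theorem 5.8.** *In the model of Section 4, assume (1), and let $h\to\infty$ arbitrarily slowly. Let $f_r$ be the count of the $r$th most frequent word of the founding text. With probability $1-o(1)$, the vocabulary has $(1\pm o(1))\mu n$ words, and*
$$f_r=(1\pm o(1))\,\epsilon^{-2}\,G_\gamma(r/K)\qquad\text{uniformly for }h\le r\le\mu n/h .$$
*In particular,*
$$f_r=\begin{cases}(1\pm o(1))\,A_\gamma\,\epsilon^{-2}\,(K/r)^{\gamma},&h\le r\le K/h,\\[4pt]
(1\pm o(1))\,\dfrac2\pi\,(\mu n/r)^2,&hK\le r\le\mu n/h.\end{cases}$$

In the tail, even the constant is independent of the memory: the count is determined by the rank and the vocabulary size.

The knee can lie at any power $V^\beta$ of the vocabulary size $V$, with $0<\beta<1$, as in [7]. To obtain a head exponent tending to $\bar\gamma\in(0,1)$, take $\epsilon=V^{\beta-1}$, $\mu=(1-\bar\gamma)\epsilon$, and $n=\lceil V/\mu\rceil$. Zipf's exponent $1$ is the limit whenever $\mu=o(\epsilon)$.

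### 5.3 Relation with double Pareto

The two asymptotes of $G$ form a double Pareto curve, with its corner at $y_*=(2/(\pi A_\gamma))^{1/(2-\gamma)}$. By Lemma 5.1, this curve lies above $G$, and the ratio is largest at the corner. The largest ratio is
$$d_\gamma=\frac{2}{\pi y_*^2\,G_\gamma(y_*)},$$
which depends only on the head exponent.

Numerical quadrature, on which none of our proofs rely, gives $d_1\approx2.2$ and $d_{0.9}\approx2.5$. The ratios between double Pareto and the data measured in [7] are about $2.3$ for News and $2.8$ for Gutenberg. Those measurements use other slopes, so the comparison only indicates that the predicted bend has a realistic size.

## 6 FREQUENCIES IN A SAMPLED CORPUS

The same function $\sigma$ describes the rare words of a sample. Let $V_j$ be the number of words that occur at least $j$ times in the corpus of stage (ii).

**Theorem 6.1.** *Assume (1), let $m=o(n)$, and suppose that $\lambda=m/(\epsilon^2n)$ is bounded away from $0$. For each fixed $j\ge1$, with probability $1-o(1)$,*
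$$V_j=(1\pm o(1))\,2K\int_0^\infty\Big(1+\frac z\lambda\Big)^{-j}\sigma(z)\,\frac{dz}z .$$
*If also $\lambda\to\infty$, then with probability $1-o(1)$ the corpus has $(1\pm o(1))\,\mu\sqrt{2mn}$ distinct words, and the fraction of them occurring exactly $j$ times is $\binom{2j}{j}\frac{4^{-j}}{2j-1}\pm o(1)$.*

*Proof.* Put $x=n/m$, so that $X=1/\lambda$ is bounded. A word with count $W$ occurs in the corpus a Poisson number of times, with mean $W/x$. It therefore occurs at least $j$ times with probability $\int_0^{W/x}y^{j-1}e^{-y}\,dy/(j-1)!$. By Lemma 5.7(ii),
$$E[V_j]=\int_0^\infty\frac{y^{j-1}e^{-y}}{(j-1)!}E[N(xy)]\,dy\sim K\int_0^\infty\frac{y^{j-1}e^{-y}}{(j-1)!}F(y/\lambda)\,dy .$$
Substituting the definition of $F$ gives the stated expression, which tends to infinity.

Include in each token's coordinate its multiplicity in the corpus, truncated at $j$. The event that $s$ is a new word occurring at least $j$ times is certified by the descendants of $s$. By (R), these events have non-positive covariances. Hence $\operatorname{Var}V_j\le E[V_j]$, and Chebyshev's inequality proves the first claim.

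The proof of Lemma 5.1 shows that $\sigma(z)\le\sqrt{2z}/(2\pi)$, with asymptotic equality as $z\to\infty$. So if $\lambda\to\infty$, dominated convergence gives
$$E[V_j]\sim\frac{K\sqrt{2\lambda}}\pi\int_0^\infty\frac{dv}{\sqrt v\,(1+v)^j}=\mu\sqrt{2mn}\;\frac{\Gamma(j-1/2)}{\sqrt\pi\,\Gamma(j)} .$$
Taking $j=1$, and then consecutive differences, proves the rest. $\square$

The fractions $1/2,\ 1/8,\ 1/16,\dots$ are those found by Karlin [15] for independent samples from a power law with exponent $2$.

## 7 CONCLUSIONS

Under assumption (1), copying from the recent past of a steadily growing text produces two power laws joined by a concave knee. Within the class of kernels we consider, the limiting curve has one shape parameter, and its tail exponent is always $2$.

The model is an idealization. Its founding text gains words at a constant rate, and Theorem 5.8 does not cover bounded ranks or ranks proportional to the vocabulary size. Two questions seem natural. How well does $G_\gamma$ fit real corpora, compared with the more flexible curve of [7]? And can unequal influence among speakers explain tail exponents other than $2$?

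## APPENDIX

### Proof of Lemma 5.1

Put $\omega=\sqrt{|2z-\gamma^2|}$. Direct integration gives $T(\gamma^2/2)=2/\gamma$ and
$$T(z)=\frac1\omega\ln\frac{\gamma+\omega}{\gamma-\omega}\quad(2z<\gamma^2),\qquad T(z)=\frac2\omega\arctan\frac\omega\gamma\quad(2z>\gamma^2). \tag{4}$$
Hence, uniformly for $\gamma\in[\gamma_0,1]$,
$$\sigma(z)\sim\Big(\frac z{2\gamma^2}\Big)^{1/\gamma}\quad(z\to0),\qquad\sigma(z)\sim\frac{\sqrt{2z}}{2\pi}\quad(z\to\infty). \tag{5}$$
The function $\sigma$ is smooth, since $e^{-2\pi/\omega}$ vanishes to all orders at $2z=\gamma^2$. The main step is to show that $D=z\sigma'(z)/\sigma(z)$ decreases in $z$.

For $2z\le\gamma^2$, the substitution $v=zw$ gives
$$D=-zT'(z)=\int_0^\infty(1+\gamma w+zw^2/2)^{-2}\,dw,$$
which is decreasing.

For $2z>\gamma^2$, put $y=1/\omega$. Then $\sigma=e^{2y\arctan(\gamma y)}/(2\sinh\pi y)$, and
$$D=y(1+\gamma^2y^2)\Big(\frac\pi2\coth\pi y-\arctan\gamma y\Big)-\gamma y^2 .$$
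We must show that $dD/dy>0$. With $a=\gamma y$, we have $dD/dy=(1+3a^2)R(y,a)$, where
$$R(y,a)=\frac\pi2\coth\pi y-\arctan a-\frac{3a}{1+3a^2}-\frac{\pi^2y}{2\sinh^2\pi y}\cdot\frac{1+a^2}{1+3a^2}.$$
Since $\sinh^2\pi y\ge\pi^2y^2(1+y^2)$, for $0\le a\le y$ we get
$$\frac{\partial R}{\partial a}=\frac4{(1+3a^2)^2}\Big(\frac{\pi^2ya}{2\sinh^2\pi y}-\frac1{1+a^2}\Big)<0 .$$
So it suffices to show that $R_1(y)=R(y,y)$ is positive. Note that $R_1$ tends to $0$ both as $y\to0$ and as $y\to\infty$.

Put $x=\pi y$ and $H=(1+y^2)(1+3y^2)^2\sinh^3x\cdot R_1'(y)$. Differentiating gives
$$H=\pi^2(1+5y^2+7y^4+3y^6)\,x\cosh x-\pi^2(1+4y^2+9y^4+6y^6)\sinh x-\sinh3x+3\sinh x .$$
Thus $H=\sum_{i\text{ odd}}\beta_ix^i/i!$, where, in terms of falling factorials,
$$\beta_i=\pi^2(i-1)+(5i-14)(i)_2+\frac{(7i-37)(i)_4}{\pi^2}+\frac{(3i-24)(i)_6}{\pi^4}+3-3^i .$$
Using $9<\pi^2<10$, we find $\beta_1=0$, $\beta_3=2\pi^2-18>0$, and
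$$\beta_5<-4,\qquad\beta_7<2065-3^7,\qquad\beta_9<13291-3^9,\qquad\beta_{11}<76773-3^{11}.$$
These four bounds are negative. For $i\ge11$, each positive term of $\beta_i$ grows by a factor less than $9$ when $i$ increases by $2$. Hence $\beta_i<0$ for all odd $i\ge5$.

It follows that $H/x^3$ decreases from a positive value to $-\infty$. So $R_1$ first increases and then decreases, and therefore $R_1>0$. This proves that $\ln\sigma(e^v)$ is concave in $v$.

By concavity, both asymptotes in (5) are upper bounds for $\sigma$. Now write
$$F(x)=2\int_0^\infty e^{-v}\sigma(v/x)\,\frac{dv}v.$$
The upper bound on $F$ follows at once. Dominated convergence gives joint continuity and the two asymptotic formulas. Since $F$ is strictly decreasing, it is a bijection.

Finally, $F(e^t)=2\int_{\mathbb R}\exp(-e^{t+v})\,\sigma(e^v)\,dv$, and the integrand is log-concave in $(t,v)$. Marginals of log-concave functions are log-concave [19], so $\ln F(e^t)$ is concave. It is analytic, with limiting slopes $-1/2$ and $-1/\gamma$, and hence strictly concave. Its inverse $\ln G(e^t)$ is then decreasing and strictly concave, with the reciprocal limiting slopes. $\square$

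### Proof of Lemma 5.2

Let
$$Y(\tau,\lambda)=e^{\gamma\tau/2}\Big(\cosh\frac{\kappa\tau}2-\frac\gamma\kappa\sinh\frac{\kappa\tau}2\Big).$$
As a function of $\tau$, it solves $Y''=\gamma Y'+\lambda Y/2$ with $Y(0)=1$ and $Y'(0)=0$, and $u=2Y'/Y$. For fixed $\tau>0$, it is an entire function of $\lambda$ of order $1/2$, equal to $1$ at $\lambda=0$.

Its zeros are the points $-z_j$, where the $z_j$ are the eigenvalues of the regular Sturm–Liouville problem
$$-(e^{-\gamma t}Y')'=\tfrac z2\,e^{-\gamma t}Y,\qquad Y'(0)=Y(\tau)=0 .$$
By the standard theory [25, Chapter 5], the $z_j$ are positive and the zeros are simple. Moreover, the number $\nu(\tau,z)$ of eigenvalues below $z$ equals the number of zeros of $Y(\cdot,-z)$ in $(0,\tau)$. Hadamard's factorization theorem gives
$$\ln Y(\tau,\lambda)=\sum_j\ln\Big(1+\frac\lambda{z_j}\Big)=\int_0^\infty\frac{\lambda\,\nu(\tau,z)}{z(z+\lambda)}\,dz .$$

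By (4), if $2z\le\gamma^2$ the only positive zero of $Y(\cdot,-z)$ is $T(z)$. Otherwise the positive zeros are $T(z)+2\pi j/\omega$ for $j\ge0$. In both cases $\int_0^\infty e^{-\tau}\nu(\tau,z)\,d\tau=\sigma(z)$.

Since $\int_0^\tau u=2\ln Y(\tau,\lambda)$, Tonelli's theorem gives $\Psi(\lambda)=2\int_0^\infty e^{-\tau}\ln Y(\tau,\lambda)\,d\tau$, and then the first identity. The second follows from the definition of $F$. $\square$

### Proof of Lemma 5.3

(i) Extend the definition of $q(t,s)$ to all $t\ge1$, and put $\phi(t)=v(\ln(n/t))$. Then
$$\sum_{t\ge1}q(t,s)\phi(t)=(1-\mu)\,E\int_{se^{\epsilon\xi}}^{(s+1)e^{\epsilon\xi}}\phi(\lfloor a\rfloor+1)\,da .$$
The interval has length $e^{\epsilon\xi}$, and on it $se^{\epsilon\xi}\le\lfloor a\rfloor+1\le(s+2)e^{\epsilon\xi}$. As $\phi$ is non-increasing, the sum lies between $\mathcal Av(\tau_s-2/s)$ and $\mathcal Av(\tau_s)$. The terms with $t>n$ are non-negative, and they vanish if $v$ vanishes on $(-\infty,0)$.

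(ii) In the same way, the expectation is at most the expected length of $[s-1,se^{\epsilon\xi})$. This is $1+sE[e^{\epsilon\xi}-1]=O(\epsilon s)$.

(iii) Let $i>s$. Given $U_i$, the event $i\to s$ requires $\epsilon\xi_i$ to lie in an interval of length at most $1/s$ whose left end is at least $\ln(i/s)-2\epsilon$.

For $j\ge0$, let *band* $j$ consist of the tokens $i>s$ with $j\le(2B/\epsilon)\ln(i/s)<j+1$. For $i$ in band $j$, the density bound gives
$$q(i,s)=O\big(e^{-j/(2B^2)}/(\epsilon s)\big).$$
Follow the chain of copies from $t$. At each step it stops or leaves its current band with probability at least $\Pr[\xi\ge1/(2B)]\ge1/2$, and it never returns. So it visits each band at most twice in expectation. Summing over the bands proves the claim. $\square$

### Proof of Lemma 5.4

Let $J_t$ be the indicator that $t$ has a marked descendant, and let $Z=\sum_t\mathbf 1\{t\to s\}J_t$. Then $E[Z]=a$ and $\psi_s=p+(1-p)\Pr[Z\ge1]$. The Bonferroni inequalities give
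$$a-E\binom Z2\le\Pr[Z\ge1]\le a-E\binom Z2+E\binom Z3 .$$
Distinct tokens that copy $s$ have disjoint sets of descendants. So (R) gives $E\binom Zk\le a^k/k!$. This proves the lower bound, and for the upper bound it remains to bound $E\binom Z2$ from below.

Let $s<t<t'$. Suppose that $J_t=J_{t'}=1$ and that $t'$ is not a descendant of $t$. Then $J_t=J_{t'}=1$ still holds after we redirect both $t$ and $t'$ to copy $s$. The redirected configuration is independent of the original choices of $t$ and $t'$. Also, $J_{t'}$ is independent of whether $t'$ descends from $t$. Therefore
$$\Pr[t\to s,\ t'\to s,\ J_t=J_{t'}=1]\ge q(t,s)\,q(t',s)\big(E[J_tJ_{t'}]-\psi_{t'}\,g(t',t)\big).$$
Sum over pairs, and use the identity $g(t',s)=q(t',s)+\sum_{s<t<t'}g(t',t)q(t,s)$. This gives
$$E\binom Z2\ge\frac12E\Big[\Big(\sum_tq(t,s)J_t\Big)^2\Big]-\sum_{t'}q(t',s)\,\psi_{t'}\,g(t',s)\ge\frac{a^2}2-\frac{Ca}{\epsilon s}.$$
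The last step uses Jensen's inequality and Lemma 5.3(iii). $\square$

### Proof of Lemma 5.5

For $\tau\ge0$, write $u=u(\tau)$ and $b=\lambda+u^2$. All estimates below are uniform in $s$ and $\tau$. We have $u\le2\rho$ and $\epsilon\rho=\epsilon+\sqrt p\to0$. Hence $\epsilon u\to0$, $\epsilon^2b\to0$, and $\epsilon s_*=M/(\epsilon\rho)\to\infty$.

*Step 1: the discrete errors are small.* We claim that
$$u/s=o(\epsilon^2b)\qquad\text{for }s\ge s_*,\ \tau\ge\tau_s. \tag{6}$$
Since $M\to\infty$, it suffices to show that $b\ge c\,u\rho s_*/s$.

If $\lambda\ge1$, then $b\ge2\sqrt\lambda\,u\ge\rho u$. If $\lambda<1$ and $\tau\le1$, then $\rho\le2$ and (2) gives $u\le2\lambda\le2b$. If $\lambda<1$ and $\tau>1$, then (3) and $\kappa-\gamma\le\lambda/\gamma$ give
$$\frac bu\ge u\ge c\min\{1,\lambda e^{\gamma\tau}\}\ge c\,(s_*/s)^\gamma\ge c\,s_*/s .$$
This proves (6).

*Step 2: the action of $\mathcal A$ on $u$.* Extend $u$ to $\tau<0$ by $u(\tau)=\lambda\tau e^{\gamma\tau}$, and put $\bar u(\tau)=e^{-\gamma\tau}u(\tau)$. Then $\bar u$ is continuously differentiable, and it is linear for $\tau<0$. For $\tau>0$, equation (2) and $0\le u'\le\lambda+u$ give
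$$\bar u'=e^{-\gamma\tau}(\lambda-u^2/2),\qquad|\bar u''|\le3e^{-\gamma\tau}\rho b .$$
As $b$ increases with $\tau$, Taylor's theorem gives, for $\tau,d\ge0$,
$$e^{\gamma d}u(\tau-d)=u-d(\lambda-u^2/2)+O(d^2e^d\rho b).$$
Take $d=d_0+\epsilon\tilde\xi$ with $0\le d_0\le2/s$, and take expectations. Using $d_0=o(\epsilon)$ and (6), we get, for $s\ge s_*$ and $\tau\ge\tau_s$,
$$\mathcal Au(\tau-d_0)=u-\epsilon(\lambda-u^2/2)+o(\epsilon b). \tag{7}$$

*Step 3: one step of the recursion.* Fix $\chi\in(0,2)$, and suppose that
$$a=\chi\epsilon u-\chi\epsilon^2(\lambda-u^2/2)+\vartheta\epsilon^2b,\qquad\vartheta=O(1). \tag{8}$$
Then $a=o(1)$ and $a^2=\chi^2\epsilon^2u^2+o(\epsilon^2b)$. The terms $pa$ and $a^3$ are $o(\epsilon^2b)$, and by (6) so is $a/(\epsilon s)$. Hence both bounds of Lemma 5.4, evaluated at this $a$, equal
$$\chi\epsilon u+\epsilon^2\Big[(1-\chi)\big(\lambda+\chi u^2/2\big)+\vartheta b+o(b)\Big]. \tag{9}$$
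The upper bound of Lemma 5.4 increases with $a$ everywhere, and the lower bound increases for $a\le1$.

*Step 4: the upper bound in (i).* Let $\chi=1+\delta$ and $u^+=\max\{u,0\}$. Choose $L$ so that $E[e^{\epsilon\tilde\xi}(\tilde\xi-L)^+]\le\delta/8$ for all large $n$. For $\tau\ge L\epsilon$ we then have
$$\mathcal Au^+(\tau)\le\mathcal Au(\tau)+\delta\epsilon\lambda/8.$$

We use downward induction on $s$; at $s=n$ the hypothesis is empty. Put $\tau=\tau_s+L\epsilon$. The hypothesis and Lemma 5.3(i) give $Q\psi(s)\le\chi\epsilon\,\mathcal Au^+(\tau)$. By (7), this is at most a number of the form (8) with $\vartheta=\delta/4+o(1)$. The bracket in (9) is at most $-\delta b/2+\delta b/4+o(b)<0$. So $\psi_s\le\chi\epsilon u(\tau)$. The argument also shows that $Q\psi(s)=o(1)$.

*Step 5: the lower bound in (i).* Let $\chi=1-\delta$ and $\tau=\tau_s$. By downward induction and Lemma 5.3(i),
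$$Q\psi(s)\ge\chi\epsilon\,\mathcal Au^+(\tau-2/s)\ge\chi\epsilon\,\mathcal Au(\tau-2/s).$$
By (7), the right side has the form (8) with $\vartheta=o(1)$. The bracket in (9) is at least $\delta\chi b/2-o(b)>0$. So $\psi_s\ge\chi\epsilon u(\tau_s)$.

*Step 6: part (ii).* A word counted in (ii) either has a marked token before $s_*$, or has a token $t\ge s_*$ that copies a token before $s_*$ and has a marked descendant. The expected number of tokens of the first kind is $ps_*\le M\rho$. By (i), $\psi_t=O(\epsilon\rho)$ for $t\ge s_*$. So by Lemma 5.3(ii), the expected number of the second kind is $O(\epsilon s_*\cdot\epsilon\rho)=O(M)$. $\square$

### Proof of Lemma 5.6

Let $w_k(s)=E[W_s^k]$, and expand the $k$th power of $W_s=1+\sum_t\mathbf 1\{t\to s\}W_t$. For distinct tokens $t_1,\dots,t_l$,
$$E\prod_i\mathbf 1\{t_i\to s\}W_{t_i}^{j_i}\le\prod_iq(t_i,s)\,w_{j_i}(t_i).$$
To see this, write $W^j=\sum_{a\ge0}\mathbf 1\{W^j>a\}$ and apply (R) to each term.

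Since $Qw_j\le w_j$, we obtain $w_k\le Qw_k+P_k$. Here $P_k$ is a sum of $O_k(1)$ products $\prod_iw_{j_i}$, possibly empty, in which every $j_i<k$ and $\sum_ij_i\le k$. As $Q$ is nilpotent, $w_k\le\sum_{i\ge0}Q^iP_k$. The operator $\mathcal A$ preserves non-decreasing functions, so Lemma 5.3(i) can be iterated.

For $k=1$ we have $P_1=1$. Let $S_i$ be the random walk with steps distributed as $\tilde\xi$. Its steps are positive and have density at most $B$, so it visits each unit interval $O(1)$ times in expectation. Applying Lemma 5.3(i) to the indicator of $[0,\infty)$ gives
$$w_1(s)\le\sum_{i\ge0}E\big[e^{\gamma\epsilon S_i};\ \epsilon S_i\le\tau_s\big]=O(\epsilon^{-1}e^{\gamma\tau_s}).$$

For $k\ge2$, each product in $P_k$ has at least two factors or has $\sum_ij_i\le k-1$. By induction, $P_k(s)=O_k(\epsilon^{2-2k}e^{k\gamma\tau_s})$. The operator $\mathcal A$ multiplies $e^{k\gamma\tau}$ by $E[e^{-(k-1)\gamma\epsilon\tilde\xi}]\le1-c\epsilon$. Summing the geometric series proves the claim. $\square$

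### Proof of Lemma 5.7

Put $r=KF(X)$. By passing to subsequences, we may assume that $\gamma$ converges and that $X$ converges in $[0,\infty]$. For fixed $\ell>0$, we mark tokens with probability $p=1-e^{-\ell/x}$, so that $\lambda=p/\epsilon^2\sim\ell/X$.

*Case 1: $X$ is bounded.* Then $\lambda$ is bounded away from $0$, and (3) gives $\Psi(\lambda)\ge u(1)/e=\Omega(\rho)$.

Take $s_*=\lceil\sqrt K/(\epsilon^2\rho)\rceil$. Then $M\sim\sqrt K$. Also $s_*=o(n)$, because $\epsilon^2n\ge K$. So Lemma 5.5 applies. The expected number of words with a marked token is
$$\mu\sum_{s=s_*}^n\psi_s+O(\sqrt K\rho).$$
Since $u$ is monotone and at most $2\rho$, for $d\ge0$ we have
$$\sum_{s=s_*}^nu(\tau_s+d)=n\int_0^\infty e^{-\tau}u(\tau+d)\,d\tau+O(\rho s_*).$$
The integral lies between $\Psi(\lambda)$ and $e^d\Psi(\lambda)$. As $\delta$ is arbitrary in Lemma 5.5(i), the expected number of words with a marked token is $(1+o(1))K\Psi(\lambda)$.

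By Lemma 5.2, $\Psi$ increases and $\Psi(\lambda)/\lambda$ decreases, so $\Psi(\lambda)\sim\Psi(\ell/X)$. A word with count $W$ has a marked token with probability $1-e^{-\ell W/x}$. Using Lemma 5.2 again, we can restate our estimate as
$$\int_0^\infty e^{-\ell y}\,\frac{E[N(xy)]}r\,dy\sim\int_0^\infty e^{-\ell y}\,\frac{F(Xy)}{F(X)}\,dy . \tag{10}$$

By Lemma 5.1, the ratio $F(Xy)/F(X)$ is $O(y^{-1/2})$ and converges to a positive continuous function $\Lambda(y)$ with $\Lambda(1)=1$. Dominated convergence and (L) give $E[N(xy)]/r\to\Lambda(y)$. Setting $y=1$ proves (i).

By (10) with $\ell=1/2$ and Scheffé's lemma, the convergence also holds in $L^1(e^{-y/2}dy)$. Since $y^{j-1}e^{-y/2}$ is bounded, (ii) follows.

*Case 2: $X\to\infty$.* Put $s_0=nX^{-1/\gamma}$, so $s_0=o(n)$. By Lemma 5.1,
$$r\sim2\,\Gamma(1/\gamma)\,(2\gamma^2)^{-1/\gamma}\,\mu\epsilon s_0 . \tag{11}$$
In particular, $\epsilon^2s_0\ge cr$. Take $s_*=\lceil\sqrt r/\epsilon^2\rceil$, so $s_*=o(s_0)$. Then $\rho\to1$, $M\sim\sqrt r$, and $\lambda(n/s_*)^\gamma\sim\ell(s_0/s_*)^\gamma\to\infty$. So Lemma 5.5 applies.

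With $\ell=1$, a set of more than $x$ tokens contains a mark with probability at least $1-1/e$. Hence
$$E[N(x)]=\mu\sum_{s=s_*}^n\Pr[W_s>x]+O(\sqrt r), \tag{12}$$
and $\Pr[W_s>x]=O(\epsilon)$ for $s\ge s_*$. Markov's inequality and Lemma 5.6, with $k=\lceil2/\gamma_0\rceil$, improve this to
$$\epsilon^{-1}\Pr[W_s>x]=O\big(\min\{1,(s_0/s)^2\}\big). \tag{13}$$

Now fix $\eta>0$ and $\ell>0$, and let $s=\lceil\eta s_0\rceil$. We have
$$e^{-\gamma\tau_s}\sim\frac{\eta^\gamma}X,\qquad\kappa-\gamma\sim\frac\ell{\gamma X},\qquad(\kappa-\gamma)\tau_s\to0 .$$
In the limits below, $\gamma$ stands for its limiting value. By (3) and Lemma 5.5(i),
$$\int_0^\infty e^{-\ell y}\,\frac{\Pr[W_s>xy]}\epsilon\,dy=\frac{\psi_s}{\ell\epsilon}\longrightarrow\frac{2\gamma}{\ell+2\gamma^2\eta^\gamma}.$$
By (L), $\epsilon^{-1}\Pr[W_s>x]\to2\gamma\exp(-2\gamma^2\eta^\gamma)$. The bound (13) allows dominated convergence in $\eta$, so
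$$\frac1{\epsilon s_0}\sum_{s=s_*}^n\Pr[W_s>x]\longrightarrow\int_0^\infty2\gamma e^{-2\gamma^2\eta^\gamma}\,d\eta=2\,\Gamma(1/\gamma)\,(2\gamma^2)^{-1/\gamma}.$$
Together with (11) and (12), this gives $E[N(x)]\sim r$. $\square$

### Proof of Theorem 5.8

The vocabulary size is one more than a binomial variable with mean $\mu n\to\infty$. This proves the first claim.

The variable $N(x)$ is the sum over $s$ of the indicators that $s$ is a new word and $W_s>x$. Each such event is certified by the descendants of $s$, and distinct new words have disjoint sets of descendants. By (R), $\operatorname{Var}N(x)\le E[N(x)]$.

For real $r>0$, put $x(r)=\epsilon^{-2}G(r/K)$, so that $KF(\epsilon^2x(r))=r$. For $r\le2\mu n/h$, Lemma 5.1 gives $x(r)\ge c\min\{\epsilon^{-2},h^2\}\to\infty$. Lemma 5.7(i) therefore applies to every sequence of values $r\in[h/2,\,2\mu n/h]$. Hence $E[N(x(r))]=(1+o(1))r$ uniformly on that interval.

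Fix $\delta\in(0,1/4)$ and let $r_i=(1+\delta)^ih/2$. By Chebyshev's inequality, except with probability
$$O\Big(\sum_{i\ge0}\frac1{\delta^2r_i}\Big)=O\Big(\frac1{\delta^3h}\Big)=o(1),$$
we have $r_{i-1}<N(x(r_i))<r_{i+1}$ for all $i\ge0$ with $r_i\le2\mu n/h$.

On this event, take an integer $r\in[h,\mu n/h]$, and choose $i$ with $r_i\le r\le r_{i+1}$. Then $N(x(r_{i-1}))<r<N(x(r_{i+2}))$, and so
$$x(r_{i+2})<f_r\le x(r_{i-1}).$$
The log-log slope of $G$ lies in $[-2,0]$, so both bounds are within a factor $(1+\delta)^4$ of $x(r)$. As $\delta$ is arbitrary, this proves the uniform estimate. The formulas for the head and the tail follow from the asymptotics of $G$ in Lemma 5.1. $\square$
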